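\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\e}{\epsilon}
\newcommand{\pa}{\partial}
\newcommand{\tth}{\tilde\theta}
\newcommand{\tmu}{\tilde\mu}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]

\title[A short proof of comparison on the Wasserstein space]
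{A short proof of comparison for a class of second-order PDEs on the Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the comparison theorem of Bayraktar, Ekren and Zhang for parabolic equations on the Wasserstein space that involve the partial Hessian. Under their assumptions on the Hamiltonian, the theorem compares an upper semicontinuous subsolution bounded above with a lower semicontinuous supersolution bounded below, when both are uniformly continuous in time and one is Lipschitz in a Fourier-Wasserstein metric. We never maximize the doubled functional. Instead, we separate its two variables at the midpoint of an almost optimal pair and apply Ishii's lemma in finite dimensions. An elementary penalization of tails takes the place of gauge-type functions.
\end{abstract}

\maketitle

\section{Introduction}

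This paper gives a short proof of the comparison principle of Bayraktar, Ekren and Zhang \cite[Theorem 3.2]{BEZ} for viscosity solutions of
\begin{equation}\label{eq:intro}
-\pa_tU=h\big(\theta,U,D_yU,D^2_{yy}U,D_\mu U,D_{x\mu}U,\Dc^2_{y\mu}U,\Hc U\big),
\end{equation}
where $\theta=(t,y,\mu)\in[0,T)\times\R^d\times\Pc_2(\R^d)$. Here $\Hc U$ is the Hessian of $U$ along translations of $\mu$, and $\Dc^2_{y\mu}U$ is the corresponding mixed derivative. Such equations arise in control with partial observation or common noise, and they can be degenerate and fully nonlinear. The result is Theorem~\ref{thm:comp} below. Under the Lipschitz, structure and ellipticity conditions of \cite{BEZ} on $h$, it says that a subsolution $u$ and a supersolution $v$ which are ordered at time $T$ are ordered everywhere. The functions $u$ and $-v$ are assumed to be upper semicontinuous, bounded above and uniformly continuous in time, and one of them is Lipschitz in $(y,\mu)$ for the Fourier-Wasserstein metric $d_F$. These are the hypotheses of \cite{BEZ}. Semicontinuity is used there without being listed in the statement, and it cannot be omitted; see Remark~\ref{rmk:usc}.

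Two obstacles stand in the way of doubling the variables: $(i)$ the supremum of $u(\theta)-v(\tth)-d_F^2(\theta,\tth)/2\e$ need not be attained, even after the second moments are penalized, and $(ii)$ the classical Ishii lemma is finite dimensional. The proof in \cite{BEZ} introduces a second, complete metric and a dyadic gauge-type function taken from \cite{CGKPR}. It applies the Borwein-Preiss principle once to create a strict maximum, and once more to prove a Wasserstein version of Ishii's lemma at that maximum.

Our observation is that no maximum of the doubled functional is needed. The metric can be written as
\[
d_F^2(\theta,\tth)=|\Pi\theta-\Pi\tth|^2+|\Gamma\theta-\Gamma\tth|^2,
\]
where $\Pi\theta\in\R^{2d}$ contains all second-order directions of \eqref{eq:intro} and $\Gamma$ takes values in a Hilbert space. For every $c$ in that space,
\begin{equation}\label{eq:para}
|\Gamma\theta-c|^2+|\Gamma\tth-c|^2=\tfrac12|\Gamma\theta-\Gamma\tth|^2+\tfrac12|\Gamma\theta+\Gamma\tth-2c|^2 .
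\end{equation}
We choose $c$ to be the midpoint of an almost optimal pair and penalize with the left side of \eqref{eq:para}. The two variables then interact only through $\Pi$, so the classical Ishii lemma applies. Lifting its jets back to the Wasserstein space gives a new pair of points, possibly far from the first. The new pair is still almost optimal, which forces the last term of \eqref{eq:para} to be small. This is what makes the first derivatives of the two test functions nearly agree. To lift a jet we subtract a small linear functional $\int g\,d\mu$ that penalizes the tails of $\mu$ (Lemma~\ref{lem:var}). The only results we quote are Ishii's lemma in $\R^{2d}$ and the usual compactness criterion in $\Pc_2(\R^d)$.

We now describe the related work. The simplest earlier argument known to us for equations of this type is that of Bayraktar, Ekren, He and Zhang \cite{BEHZ}, which is carried over to state- and law-dependent common noise in \cite{BEHZ2}. It treats semisolutions that are semicontinuous for the weak topology, so that the moment penalization of Soner and Yan \cite{SY2} produces maxima, and it needs no Lipschitz assumption. It does not cover Theorem~\ref{thm:comp}: its structure condition refers to a different metric, and a $d_F$-Lipschitz function, such as the variance truncated at $1$, need not be weakly upper semicontinuous. Like \cite{BEZ}, it passes through an Ishii lemma on the space of measures, which involves a strict maximum, convergence of contact points to that maximum, and closures of infinite-dimensional jets. None of these steps occurs here. For semilinear equations on the torus, see Daudin, Jackson and Seeger \cite{DJS}.

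Several ingredients are borrowed. Doubling with a Fourier metric is due to Soner and Yan \cite{SY1}, and the splitting of a measure into its mean and its centered part is used in \cite{GMS,BEZ}. Maximizing over the infinite-dimensional variable before applying the finite-dimensional theory goes back to Lions \cite{Lions}, and is also the plan of \cite{BEZ,BEHZ}. At an exact maximum, the auxiliary functions of those two papers are squared distances to the midpoint, up to constants (see Remark~\ref{rmk:psi}). What we add is the use of the remainder in \eqref{eq:para}, which makes almost optimal pairs sufficient. Bertucci \cite[Theorem 3.1]{Ber} recently derived a variational principle with linear perturbations from a Radon-Nikodym property of $\Pc_2(\R^d)$; see \cite{CGKPR,BEZvar,BL} for other perturbations. His theorem gives strongly exposed extrema on closed bounded convex sets. We only need a maximum to exist, and we prove this directly by an iteration in the style of Borwein and Preiss \cite{BP}. The idea of perturbing only until optimizing sequences become compact appears, for instance, in \cite{TZ}.

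Section~\ref{s:setting} recalls the metric and the test functions. Section~\ref{s:main} states the lifting of jets, Proposition~\ref{prop:lift}, and the comparison principle, Theorem~\ref{thm:comp}. Section~\ref{s:aux} contains two lemmas. The proposition is proved in Section~\ref{s:lift} and the theorem in Section~\ref{s:comp}.

\medskip
\noindent{\bf Notation.} The space $\Pc_2(\R^d)$ of probability measures with finite second moment carries the topology of the $2$-Wasserstein distance $W_2$. We write $\mu(g)=\int g\,d\mu$. The mean and covariance matrix of $\mu$ are $m(\mu)$ and $V(\mu)$, and $\Sc_0(\mu)=(I_d-m(\mu))_\sharp\mu$. Symmetric $n\times n$ matrices form the space $\Sy_n$, with the Frobenius norm. We set
\[
f_k(x)=(2\pi)^{-d/2}e^{-ik\cdot x},\qquad F_k(\mu)=\mu(f_k),\qquad \varpi(dk)=\frac{dk}{(1+|k|^2)^{\lambda}},\qquad \lambda=d+7 .
\]
The space $B_{\mathfrak q}$ consists of the Borel functions with $\|f\|_{\mathfrak q}:=\sup_x|f(x)|/(1+|x|^2)<\infty$. Finally, $\Theta=[0,T]\times\R^d\times\Pc_2(\R^d)$ and $\mathring\Theta=\Theta\cap\{t<T\}$. Points of $\Theta$ are written $\theta=(t,y,\mu)$, $\tth=(\tilde t,\tilde y,\tmu)$, and so on.

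\section{The metric and derivatives on the Wasserstein space}\label{s:setting}

\subsection{The Fourier-Wasserstein metric}
As in \cite{BEZ}, let
\[
\rho_F^2(\mu,\tmu)=|m(\mu)-m(\tmu)|^2+|V(\mu)-V(\tmu)|^2+\int|F_k(\Sc_0(\mu))-F_k(\Sc_0(\tmu))|^2\,\varpi(dk).
\]
The metric $d_F$ on $\Theta$ and its spatial part $d_0$ are given by
\[
d_0^2(\theta,\tth)=|y-\tilde y|^2+\rho_F^2(\mu,\tmu),\qquad d_F^2(\theta,\tth)=|t-\tilde t|^2+d_0^2(\theta,\tth).
\]
Regard $E=\R\times\Sy_d\times L^2(\varpi;\mathbb C)$ as a real Hilbert space, and define
\[
\Pi\theta=(y,m(\mu))\in\R^{2d},\qquad \Gamma\theta=\big(t,\,V(\mu),\,k\mapsto F_k(\Sc_0(\mu))\big)\in E .
\]
Both maps are continuous on $\Theta$, the second by dominated convergence, and
\begin{equation}\label{eq:split}
d_F^2(\theta,\tth)=|\Pi\theta-\Pi\tth|^2+|\Gamma\theta-\Gamma\tth|^2 .
\end{equation}

\subsection{Derivatives and test functions}
A linear derivative of $\phi:\Pc_2(\R^d)\to\R$ is a continuous function $\frac{\delta\phi}{\delta\mu}(\mu,x)$, of at most quadratic growth in $x$, such that
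\[
\frac{d}{ds}\Big|_{s=0^+}\phi(\mu+s(\mu'-\mu))=\int\frac{\delta\phi}{\delta\mu}(\mu,x)\,(\mu'-\mu)(dx)\qquad\text{for all }\mu,\mu'.
\]
Its gradient and Hessian in $x$ are denoted by $D_\mu\phi$ and $D_{x\mu}\phi$.

\begin{definition}
A \emph{test function} (a partially $C^2$-regular function in the terminology of \cite{BEZ}) is a map $\phi:\Theta\to\R$ with two properties. First, $\phi(t,y,(I_d+z)_\sharp\mu)$ is jointly continuous and of class $C^{1,2,2}$ in $(t,y,z)$. Second, $D_\mu\phi$ and $D_{x\mu}\phi$ exist, are continuous in $(\theta,x)$, and have entries in $B_{\mathfrak q}$ for each $\theta$.
\end{definition}

Let $\B=\R^d\times B_{\mathfrak q}^d\times B_{\mathfrak q}^{d\times d}$, and let $\|\cdot\|$ be the sum of the three norms. We group the derivatives as
\[
\nabla\phi=(D_y\phi,D_\mu\phi,D_{x\mu}\phi)\in\B,\qquad
\nabla^2\phi(\theta)=D^2_{(y,z)}\,\phi(t,y,(I_d+z)_\sharp\mu)\big|_{z=0}\in\Sy_{2d}.
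\]
The $d\times d$ blocks $X^{11},X^{12},X^{22}$ of $X=\nabla^2\phi$ are $D^2_{yy}\phi$, $\Dc^2_{y\mu}\phi$ and $\Hc\phi$. We identify $(p_1,p_2)\in\R^{2d}$ with $(p_1,p_2,0)\in\B$, where $p_2$ is read as a constant function.

If $\psi\in C^2(\R^{2d})$, and if $g\in C^2(\R^d)$ has bounded Hessian, then $\psi\circ\Pi$ and $\theta\mapsto\mu(g)$ are test functions. Directly from the definitions,
\begin{equation}\label{eq:examples}
\begin{aligned}
\nabla(\psi\circ\Pi)&=D\psi\circ\Pi,&\qquad \nabla^2(\psi\circ\Pi)&=D^2\psi\circ\Pi,\\
\nabla[\mu(g)]&=(0,Dg,D^2g),& \nabla^2[\mu(g)]&=\operatorname{diag}\big(0,\mu(D^2g)\big).
\end{aligned}
\end{equation}

\section{Viscosity solutions and the main results}\label{s:main}

With $h:\Theta\times\R\times\B\times\Sy_{2d}\to\R$, equation \eqref{eq:intro} becomes
\begin{equation}\label{eq:pde}
-\pa_tU(\theta)-h\big(\theta,U(\theta),\nabla U(\theta),\nabla^2U(\theta)\big)=0,\qquad\theta\in\mathring\Theta .
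\end{equation}

\begin{definition}
A locally bounded $U:\Theta\to\R$ is a \emph{viscosity subsolution} of \eqref{eq:pde} if
\[
-\pa_t\phi(\theta)-h\big(\theta,U(\theta),\nabla\phi(\theta),\nabla^2\phi(\theta)\big)\le0
\]
whenever $\phi$ is a test function and $U-\phi$ has a local maximum at $\theta\in\mathring\Theta$. It is a \emph{viscosity supersolution} if the opposite inequality holds at local minima.
\end{definition}

\subsection{Finite-dimensional jets and their lifts}
For $W:\R^{2d}\to\R$, let $J^{2,+}W(\xi)$ be the set of pairs $(D\psi(\xi),D^2\psi(\xi))$ such that $\psi\in C^2$ and $W-\psi$ has a local maximum at $\xi$. Let $\bar J^{2,+}W(\xi)$ be the set of limits of $(p_n,X_n)\in J^{2,+}W(\xi_n)$ with $(\xi_n,W(\xi_n))\to(\xi,W(\xi))$. We use the classical Ishii lemma in the following form.

\begin{lemma}[{\cite[Theorem 3.2]{CIL}}]\label{lem:ishii}
Let $W,\tilde W:\R^{2d}\to\R$ be upper semicontinuous and let $\e>0$. If $W(\xi)+\tilde W(\tilde\xi)-|\xi-\tilde\xi|^2/2\e$ is maximal at $(\xi,\tilde\xi)$, then there are $X,\tilde X\in\Sy_{2d}$ such that $(\frac{\xi-\tilde\xi}{\e},X)\in\bar J^{2,+}W(\xi)$, $(\frac{\tilde\xi-\xi}{\e},\tilde X)\in\bar J^{2,+}\tilde W(\tilde\xi)$, and
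\begin{equation}\label{eq:matrix}
-\frac3\e I_{4d}\le\begin{pmatrix}X&0\\0&\tilde X\end{pmatrix}\le\frac3\e\begin{pmatrix}I_{2d}&-I_{2d}\\-I_{2d}&I_{2d}\end{pmatrix}.
\end{equation}
\end{lemma}

For $w:\Theta\to\R$ bounded above, define
\[
w^\flat(\xi)=\lim_{r\downarrow0}\ \sup\{w(\theta):|\Pi\theta-\xi|<r\},\qquad\xi\in\R^{2d}.
\]
This function is upper semicontinuous, it is finite because $\Pi$ is onto, and $w\le w^\flat\circ\Pi$. The next result, proved in Section~\ref{s:lift}, turns its jets into test functions for $w$. It makes no claim that the points $\theta_n$ converge.

\begin{proposition}\label{prop:lift}
Let $w:\Theta\to\R$ be upper semicontinuous and bounded above, and let $(p,X)\in\bar J^{2,+}w^\flat(\xi)$. Then there are $\theta_n\in\Theta$ and test functions $\phi_n$, independent of $t$, such that $w-\phi_n$ has a global maximum at $\theta_n$ and
\[
\big(\Pi\theta_n,\,w(\theta_n),\,\nabla\phi_n(\theta_n),\,\nabla^2\phi_n(\theta_n)\big)\to\big(\xi,\,w^\flat(\xi),\,p,\,X\big)\quad\text{in }\R^{2d}\times\R\times\B\times\Sy_{2d}.
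\]
\end{proposition}

\subsection{The comparison principle}
Set
\[
p_\e(\theta,\tth)=\frac1{2\e}\nabla\big[d_F^2(\cdot,\tth)\big](\theta)\in\B .
\]
This derivative is computed in \eqref{eq:pe}. The following is \cite[Assumption 3.1]{BEZ} in our notation; see Remark~\ref{rmk:psi}.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] The function $h$ is continuous. There is a constant $L_h$ such that, whenever $X^{12}=\tilde X^{12}$,
\begin{multline*}
|h(\theta,r,p,X)-h(\theta,\tilde r,\tilde p,\tilde X)|\le L_h|r-\tilde r|\\
+L_h\big(1+|y|+\mu(|\cdot|^2)\big)\big(\|p-\tilde p\|+|X^{11}-\tilde X^{11}|+|X^{22}-\tilde X^{22}|\big).
\end{multline*}
\item[(ii)] For each $C>0$ there is a modulus of continuity $\omega_h$ such that
\[
h\big(\theta,r,p_\e(\theta,\tth),X\big)-h\big(\tth,r,p_\e(\theta,\tth),-\tilde X\big)\le\omega_h\big(d_F(\theta,\tth)\big)\big(1+|y|+\mu(|\cdot|^2)\big)
\]
for all $\e>0$ and $r\in\R$, all $X,\tilde X$ satisfying \eqref{eq:matrix}, and all $\theta,\tth\in\mathring\Theta$ with $d_0(\theta,\tth)\le C\e$.
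\item[(iii)] If $X\le\tilde X$, then $h(\theta,r,p,X)\le h(\theta,r,p,\tilde X)$.
\end{itemize}
\end{assumption}

\begin{thm}[{\cite[Theorem 3.2]{BEZ}}]\label{thm:comp}
Let Assumption~\ref{ass} hold. Let $u$ be a viscosity subsolution and $v$ a viscosity supersolution of \eqref{eq:pde}. Suppose that $u$ and $-v$ are upper semicontinuous, bounded above and uniformly continuous in $t$, and that at least one of them is $d_F$-Lipschitz in $(y,\mu)$. If $u(T,\cdot)\le v(T,\cdot)$, then $u\le v$ on $\Theta$.
\end{thm}

As in \cite{BEZ}, the modulus in $t$ is uniform in $(y,\mu)$, and the Lipschitz constant is uniform in $t$.

\begin{rmk}\label{rmk:usc}
The Lipschitz semisolution is automatically continuous. Semicontinuity of the other one is not written in \cite[Theorem 3.2]{BEZ}, but the proof there needs it, both for the variational principle and for Ishii's lemma. The statement is false without it. Indeed, let $f$ vanish on the irrationals and let $f(j/n)=1-1/n$ for fractions in lowest terms. Take $h=0$, $v=0$ and $u=(T-t)f(y_1)$. Since $f<1$ and $\limsup f=1$ at every point, $u-\phi$ has no local maximum in $\mathring\Theta$ for any continuous $\phi$. Hence $u$ is vacuously a subsolution. All the other hypotheses hold, yet $u\le v$ fails.
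\end{rmk}

\section{Auxiliary results}\label{s:aux}

\subsection{Derivatives of the metric}
In this section $C$ depends only on $d$.

\begin{lemma}\label{lem:der}
There are linear maps $\Lambda_\mu:E\to\B$, $\mu\in\Pc_2(\R^d)$, which ignore the first coordinate of $E$ and have the following properties.
\begin{itemize}
\item[(a)] If $c\in E$ has first coordinate $c_0$, then $\phi(\theta)=\frac12|\Gamma\theta-c|^2$ is a test function, with $\pa_t\phi=t-c_0$, $\nabla\phi=\Lambda_\mu(\Gamma\theta-c)$ and $\nabla^2\phi=0$.
\item[(b)] $\|\Lambda_\mu q\|\le C(1+|m(\mu)|)\,|q|$ for all $q\in E$.
\item[(c)] If $q=\Gamma\theta-\Gamma\tth$, then $\|\Lambda_\mu q-\Lambda_{\tmu}q\|\le C\rho_F^2(\mu,\tmu)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $q=(q_0,A,\zeta)\in E$ let $\kappa_q(x)=x^\top Ax+\re\int f_k(x)\overline{\zeta(k)}\,\varpi(dk)$, so that
\begin{equation}\label{eq:linear}
\langle q,\Gamma\theta\rangle=q_0t+\int\kappa_q(x-m(\mu))\,\mu(dx).
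\end{equation}
Since $\int(1+|k|)^6\,\varpi(dk)<\infty$, the Cauchy-Schwarz inequality shows that $\kappa_q\in C^3$ and
\begin{equation}\label{eq:kappa}
|D\kappa_q(0)|+\|D^2\kappa_q\|_\infty+\|D^3\kappa_q\|_\infty\le C\,|(A,\zeta)| .
\end{equation}
Define
\begin{align*}
b_\mu(q)&=\int D\kappa_q\,d\Sc_0(\mu)=\re\int(-ik)F_k(\Sc_0(\mu))\overline{\zeta(k)}\,\varpi(dk),\\
\Lambda_\mu q&=\big(0,\ D\kappa_q(\cdot-m(\mu))-b_\mu(q),\ D^2\kappa_q(\cdot-m(\mu))\big).
\end{align*}
The matrix $A$ does not contribute to $b_\mu(q)$ because $\Sc_0(\mu)$ is centered. The vector $b_\mu(q)$ is jointly continuous in $(\mu,q)$, and $|b_\mu(q)|\le C|q|$. Together with \eqref{eq:kappa}, this gives (b).

For (a), let $\mu_s=\mu+s(\mu'-\mu)$. The matrix $V(\mu_s)$ is a polynomial in $s$, and $F_k(\Sc_0(\mu_s))=e^{ik\cdot m(\mu_s)}F_k(\mu_s)$ is smooth in $s$ with derivative $O(1+|k|)$. Hence $s\mapsto\Gamma(t,y,\mu_s)$ is differentiable in $E$. By the chain rule, the derivative of $\phi(t,y,\mu_s)$ at $s=0$ equals that of \eqref{eq:linear} with $q=\Gamma\theta-c$ held fixed. Therefore
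\[
\frac{\delta\phi}{\delta\mu}(\theta,x)=\kappa_q(x-m(\mu))-b_\mu(q)\cdot x,\qquad q=\Gamma\theta-c .
\]
This function and its first two $x$-derivatives are continuous in $(\theta,x)$ and grow at most quadratically in $x$. Since $\Gamma$ does not depend on $y$ and is invariant under translations of $\mu$, (a) follows.

In (c), both $|(A,\zeta)|$ and $|m(\mu)-m(\tmu)|$ are at most $\rho_F(\mu,\tmu)$. So \eqref{eq:kappa} bounds the differences of the terms in $D\kappa_q$ and $D^2\kappa_q$ by $C\rho_F^2(\mu,\tmu)$. Finally, $b_\mu(q)-b_{\tmu}(q)=\re\int(-ik)|\zeta(k)|^2\,\varpi(dk)=0$.
\end{proof}

By \eqref{eq:split}, \eqref{eq:examples} and Lemma~\ref{lem:der}(a),
\begin{equation}\label{eq:pe}
p_\e(\theta,\tth)=\frac{\Pi\theta-\Pi\tth}{\e}+\frac{\Lambda_\mu(\Gamma\theta-\Gamma\tth)}{\e}.
\end{equation}

\begin{rmk}\label{rmk:psi}
Let $\gamma(\mu)$ denote the last two components of $\Gamma\theta$. In \cite[Assumption 3.1(ii)]{BEZ}, the last term of \eqref{eq:pe} is written as $\nabla\Psi(\mu)/2\e$, where
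\[
\Psi=2|\gamma-\gamma(\mu)|^2+2\langle\gamma,\gamma(\mu)-\gamma(\tmu)\rangle=2\Big|\gamma-\frac{\gamma(\mu)+\gamma(\tmu)}2\Big|^2+\text{const}.
\]
Lemma~\ref{lem:der}(a) gives $\nabla\Psi(\mu)=2\Lambda_\mu(\Gamma\theta-\Gamma\tth)$, so the two formulations coincide.
\end{rmk}

\subsection{Penalization of tails}
A sequence in $\Pc_2(\R^d)$ has a $W_2$-convergent subsequence if
\begin{equation}\label{eq:ui}
\lim_{R\to\infty}\limsup_{n\to\infty}\int_{|x|\ge R}|x|^2\,\mu_n(dx)=0 .
\end{equation}
This is Prokhorov's theorem combined with \cite[Definition 6.8 and Theorem 6.9]{Vil}.

\begin{lemma}\label{lem:var}
Let $G:\Theta\to\R$ be upper semicontinuous and bounded above, with $G\to-\infty$ as $|y|\to\infty$ uniformly in $(t,\mu)$. For every $\delta>0$ there is $g\in C^\infty(\R^d)$, with $Dg(0)=0$ and $\|D^2g\|_\infty\le C\delta$, such that $G(\theta)-\mu(g)$ has a global maximum at a point $\bar\theta$ satisfying $G(\bar\theta)\ge\sup G-\delta$.
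\end{lemma}

\begin{proof}
Fix a smooth $\chi\ge0$ that vanishes for $|x|\le1$ and equals $|x|^2$ for $|x|\ge2$. Let $\chi_R(x)=R^2\chi(x/R)$. Then $\|D^2\chi_R\|_\infty\le C$, and $\mu(\chi_R)\to0$ as $R\to\infty$ for each $\mu\in\Pc_2(\R^d)$.

Starting from $G_0=G$, we define functions $G_j$ and write $s_j=\sup G_j$. Given $G_{j-1}$, choose $\theta_j$ with $G_{j-1}(\theta_j)>s_{j-1}-\delta4^{-j}$. Then choose $R_j\ge j$ so large that
\[
G_j(\theta):=G_{j-1}(\theta)-\delta2^{-j}\mu(\chi_{R_j})\quad\text{still satisfies}\quad G_j(\theta_j)>s_{j-1}-\delta4^{-j}.
\]
Thus $s_{j-1}\ge s_j\ge G_j(\theta_j)>s_{j-1}-\delta4^{-j}$, so $s_j$ and $G_j(\theta_j)$ have a common limit $s\ge s_0-\delta$. For $n\ge j\ge1$, summing these inequalities gives the last step in
\[
s_{j-1}-\delta2^{-j}\mu_n(\chi_{R_j})\ \ge\ G_j(\theta_n)\ \ge\ G_n(\theta_n)\ \ge\ s_{j-1}-2\delta4^{-j}.
\]
Hence $\mu_n(\chi_{R_j})\le2^{1-j}$ for $n\ge j$, which implies \eqref{eq:ui}. Also $G(\theta_n)\ge s_0-\delta$, so $(y_n)$ is bounded. A subsequence of $(\theta_n)$ therefore converges to some $\bar\theta$. By upper semicontinuity, $G_j(\bar\theta)\ge\lim_nG_n(\theta_n)=s$ for every $j$.

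The sum $g=\delta\sum_{j\ge1}2^{-j}\chi_{R_j}$ is locally finite and has the required bounds, and $G_j$ decreases to $G-\mu(g)$. This limit is at most $s$ everywhere and at least $s$ at $\bar\theta$. Finally, $G(\bar\theta)\ge s\ge\sup G-\delta$.
\end{proof}

\section{Proof of the lifting of jets}\label{s:lift}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
By the definition of $\bar J^{2,+}$ and a diagonal argument, we may assume that $(p,X)\in J^{2,+}w^\flat(\xi)$. Take $\psi\in C^2(\R^{2d})$ with $(\psi,D\psi,D^2\psi)(\xi)=(w^\flat(\xi),p,X)$ and $\psi\ge w^\flat$ near $\xi$. Interpolating between $\psi$ and the constant $\sup w$ with a cutoff function, we can arrange that $\psi\ge w^\flat$ everywhere. Put $\psi_1=\psi+|\cdot-\xi|^4$ and $G=w-\psi_1\circ\Pi$. Then
\[
G(\theta)\le-|\Pi\theta-\xi|^4\qquad\text{and}\qquad\sup G=0,
\]
where the equality follows from the definition of $w^\flat(\xi)$.

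Lemma~\ref{lem:var} with $\delta=1/n$ provides $g_n$ and a global maximum point $\theta_n$ of $w-\phi_n$, where $\phi_n=\psi_1\circ\Pi+\mu(g_n)$, such that $G(\theta_n)\ge-1/n$. It follows that $\Pi\theta_n\to\xi$ and $w(\theta_n)=G(\theta_n)+\psi_1(\Pi\theta_n)\to w^\flat(\xi)$. Since $|Dg_n(x)|\le C|x|/n$ and $|D^2g_n|\le C/n$, the formulas \eqref{eq:examples} give $\nabla\phi_n(\theta_n)\to p$ and $\nabla^2\phi_n(\theta_n)\to X$.
\end{proof}

\section{Proof of the comparison principle}\label{s:comp}

There are four steps. Step 1 chooses a single weight $P$, which localizes the problem and also absorbs the dependence of $h$ on $U$. Step 2 estimates all almost optimal pairs of the doubled functional. Step 3 finds one such pair at which test functions are available, and Step 4 adds the two viscosity inequalities there.

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
{\it Step 1: Choice of the weight.}
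Let
\[
N(\theta)=\sqrt{1+|y|^2}+\mu(|\cdot|^2)=\sqrt{1+|y|^2}+|m(\mu)|^2+\Tr V(\mu).
\]
By \eqref{eq:examples}, $N$ is a test function and $\|\nabla N\|+|\nabla^2N|\le C_0$ for a constant $C_0$. Since $X\le\tilde X+|X-\tilde X|I_{2d}$, parts (i) and (iii) of Assumption~\ref{ass} give a constant $L$ such that, for all arguments,
\begin{equation}\label{eq:lip}
|h(\theta,r,p,X)-h(\theta,\tilde r,\tilde p,\tilde X)|\le L|r-\tilde r|+LN(\theta)\big(\|p-\tilde p\|+|X-\tilde X|\big).
\end{equation}
Set $K=LC_0+2L+1$, and suppose that the theorem fails. Then
\[
a:=\sup_\Theta e^{Kt}(u-v)\in(0,\infty).
\]
There is a point at which $e^{Kt}(u-v)>a/2$, so we can fix $\iota>0$ such that
\[
P(\theta):=e^{-Kt}\Big(\frac a4+\iota N(\theta)\Big)\quad\text{satisfies}\quad\sigma:=\sup_\Theta\,(u-v-2P)>0 .
\]
The test function $P$ has the properties
\begin{equation}\label{eq:P}
P\ge\frac a4e^{-KT},\qquad\pa_tP=-KP,\qquad N\big(\|\nabla P\|+|\nabla^2P|\big)\le C_0P .
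\end{equation}

\medskip
{\it Step 2: Estimates on almost optimal pairs.}
For $0<\e<\min\{1,\sigma\}$ let
\[
\Phi_\e(\theta,\tth)=u(\theta)-v(\tth)-P(\theta)-P(\tth)-\frac{d_F^2(\theta,\tth)}{2\e},\qquad M_\e=\sup_{\Theta^2}\Phi_\e\in[\sigma,\infty).
\]
Call $(\theta,\tth)$ \emph{almost optimal} if $\Phi_\e(\theta,\tth)>M_\e-\e^2$. From now on, $C$ denotes constants independent of $\e$, and $o(1)$ denotes quantities that tend to $0$ with $\e$. Both are uniform over almost optimal pairs.

At such a pair $\Phi_\e>0$. Since $u$ and $-v$ are bounded above,
\begin{equation}\label{eq:bounds}
N(\theta)+N(\tth)\le C,\qquad d_F^2(\theta,\tth)\le C\e .
\end{equation}
In particular the means are bounded, so $|N(\theta)-N(\tth)|\le Cd_0(\theta,\tth)$. If $v$ is Lipschitz, compare $\Phi_\e(\theta,\tth)$ with $\Phi_\e(\theta,(\tilde t,y,\mu))\le M_\e$. If $u$ is Lipschitz, compare it with $\Phi_\e((t,\tilde y,\tmu),\tth)\le M_\e$. In both cases $d_0^2/2\e\le Cd_0+\e^2$, and hence
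\begin{equation}\label{eq:d0}
d_0(\theta,\tth)\le C\e .
\end{equation}

Next, move the spatial argument of the Lipschitz function to that of the other function, and use the uniform continuity of both in time. For $s=t$ and for $s=\tilde t$ this gives the last inequality in
\[
\frac a2e^{-KT}\le P(\theta)+P(\tth)<u(\theta)-v(\tth)\le\sup_{y',\mu'}\,(u-v)(s,y',\mu')+o(1).
\]
The supremum is nonpositive when $s=T$. Therefore $\theta,\tth\in\mathring\Theta$ for small $\e$. The supremum is also at most $ae^{-Ks}$, so averaging over the two values of $s$ yields
\begin{equation}\label{eq:gap}
0<u(\theta)-v(\tth)\le2\big(P(\theta)+P(\tth)\big)+o(1).
\end{equation}

\medskip
{\it Step 3: Separating the variables at a midpoint.}
Take any almost optimal pair $(\theta_0,\tth_0)$ and define
\[
c=\frac{\Gamma\theta_0+\Gamma\tth_0}2,\qquad Q(\theta)=\frac{|\Gamma\theta-c|^2}{\e},\qquad w=u-P-Q,\qquad\tilde w=-v-P-Q .
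\]
By \eqref{eq:split} and the parallelogram identity \eqref{eq:para}, for all $\theta,\tth\in\Theta$,
\begin{equation}\label{eq:key}
w(\theta)+\tilde w(\tth)-\frac{|\Pi\theta-\Pi\tth|^2}{2\e}=\Phi_\e(\theta,\tth)-\frac{|\Gamma\theta+\Gamma\tth-2c|^2}{2\e}.
\end{equation}
The functions $w$ and $\tilde w$ are upper semicontinuous and at most $C-\iota e^{-KT}(|y|+|m(\mu)|^2)$. Thus $w^\flat$ and $\tilde w^\flat$ tend to $-\infty$ at infinity, and
\[
w^\flat(\xi)+\tilde w^\flat(\tilde\xi)-\frac{|\xi-\tilde\xi|^2}{2\e}
\]
attains its maximum on $\R^{2d}\times\R^{2d}$. Evaluating \eqref{eq:key} at $(\theta_0,\tth_0)$ shows that this maximum is strictly larger than $M_\e-\e^2$.

Apply Lemma~\ref{lem:ishii} at a maximum point to obtain $X,\tilde X$ satisfying \eqref{eq:matrix}. Then apply Proposition~\ref{prop:lift} to $w$ and to $\tilde w$. Along the two resulting sequences, the left side of \eqref{eq:key} converges to the maximum. Taking one sufficiently large index, we obtain points $\theta,\tth$ and time-independent test functions $\phi,\tilde\phi$ with three properties:
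\begin{itemize}
\item $w-\phi$ is maximal at $\theta$, and $\tilde w-\tilde\phi$ is maximal at $\tth$;
\item the left side of \eqref{eq:key} exceeds $M_\e-\e^2$;
\item with $p=(\Pi\theta-\Pi\tth)/\e$,
\begin{equation}\label{eq:jets}
\|\nabla\phi(\theta)-p\|+\|\nabla\tilde\phi(\tth)+p\|+|\nabla^2\phi(\theta)-X|+|\nabla^2\tilde\phi(\tth)-\tilde X|\le\e .
\end{equation}
\end{itemize}
By the second property and \eqref{eq:key}, the pair $(\theta,\tth)$ is almost optimal, so Step 2 applies to it. Since $\Phi_\e\le M_\e$, the same two facts show that
\begin{equation}\label{eq:eta}
\eta:=\Gamma\theta+\Gamma\tth-2c\quad\text{satisfies}\quad|\eta|^2\le2\e^3 .
\end{equation}

\medskip
{\it Step 4: The contradiction.}
Let $q=\Gamma\theta-\Gamma\tth$, so that $2(\Gamma\theta-c)=\eta+q$ and $2(\Gamma\tth-c)=\eta-q$. Lemma~\ref{lem:der}(a) gives $\nabla^2Q=0$ and
\[
\nabla Q(\theta)=\frac{\Lambda_\mu(\eta+q)}\e,\qquad\nabla Q(\tth)=\frac{\Lambda_{\tmu}(\eta-q)}\e,\qquad|\pa_tQ(\theta)+\pa_tQ(\tth)|\le\frac{2|\eta|}\e .
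\]
All terms involving $\eta$ are $o(1)$, by \eqref{eq:eta}, \eqref{eq:bounds} and Lemma~\ref{lem:der}(b). Moreover, $\|\Lambda_\mu q-\Lambda_{\tmu}q\|/\e\le C\e$ by Lemma~\ref{lem:der}(c) and \eqref{eq:d0}. Writing $p_\e=p_\e(\theta,\tth)$, we conclude from \eqref{eq:pe} and \eqref{eq:jets} that
\[
\nabla(Q+\phi)(\theta)=p_\e+o(1),\qquad\nabla(Q+\tilde\phi)(\tth)=-p_\e+o(1)\qquad\text{in }\B .
\]

Now test $u$ at $\theta$ with $P+Q+\phi$, and test $v$ at $\tth$ with $-(P+Q+\tilde\phi)$. By \eqref{eq:lip}, \eqref{eq:P}, \eqref{eq:bounds} and \eqref{eq:jets}, the two viscosity inequalities imply
\begin{align*}
KP(\theta)-\pa_tQ(\theta)&\le h\big(\theta,u(\theta),p_\e,X\big)+LC_0P(\theta)+o(1),\\
KP(\tth)-\pa_tQ(\tth)&\le-h\big(\tth,v(\tth),p_\e,-\tilde X\big)+LC_0P(\tth)+o(1).
\end{align*}
Add them, and use \eqref{eq:lip} to replace $u(\theta)$ by $v(\tth)$ inside $h$. Assumption~\ref{ass}(ii) applies with the constant of \eqref{eq:d0}, so its modulus does not depend on $\e$. Since $K-LC_0=2L+1$, we obtain
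\begin{align*}
(2L+1)\big(P(\theta)+P(\tth)\big)&\le L|u(\theta)-v(\tth)|+2N(\theta)\,\omega_h\big(d_F(\theta,\tth)\big)+o(1)\\
&\le2L\big(P(\theta)+P(\tth)\big)+o(1),
\end{align*}
where the second line uses \eqref{eq:gap} and \eqref{eq:bounds}. Thus $P(\theta)+P(\tth)\le o(1)$. For small $\e$ this contradicts $P\ge\frac a4e^{-KT}>0$.
\end{proof}

\end{document}
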